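\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\relu}{ReLU}

\title{One-Bit ReLU Networks Can Be Trained to Full Capacity\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose hidden weights are $\pm1$ cannot store more than one bit of its training labels per weight. Whether an efficient algorithm can approach this limit is not obvious, since for a single neuron efficient algorithms are believed to stop well short of capacity. We show that for wide two-layer ReLU networks the limit can be approached. We consider $n$ Gaussian inputs in $\R^d$, with $d\ll n\ll d^{3/2}$, and real labels. For every fixed $R>0$ we give an algorithm that trains $(R+o(1))n$ one-bit weights to relative squared error at most $12\cdot4^{-R}$, at the cost of a constant number of passes over the data. On random labels no network of this size has error below $4^{-R}$. Thus $b+2$ weights per label suffice for $b$ bits of precision, and $b$ are necessary. The algorithm relaxes the weights to the $\ell_\infty$ ball and lets them saturate gradually, with many neurons at each stage of saturation at once. The output layer is a geometric sequence that is fixed before the data is seen.
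\end{abstract}

\section{INTRODUCTION}

Storing each weight of a neural network in a single bit is the most aggressive form of scalar quantization, and it turns training into a discrete optimization problem. A basic measure of what training can achieve is the amount of arbitrary label information that it can place in the weights. Counting allows one bit per weight. Can a polynomial-time algorithm use all of it, or is a constant fraction of a one-bit network's memory out of computational reach? In this paper we answer the question for fully connected two-layer ReLU networks that fit real labels on Gaussian inputs. We prove that efficient training needs at most two more weights per label than exhaustive search, whatever the required precision. The fraction of the memory that is wasted therefore tends to zero as the precision grows.

\section{RELATED WORKS AND OUR CONTRIBUTION}

Memorization with real weights has been studied since \cite{baum}; see \cite{vershynin,rajput,mz} and the references therein. The result closest to our setting is due to Bubeck, Eldan, Lee and Mikulincer \cite{belm}. Their neural tangent construction reaches relative squared error $\epsilon$ on well-spread data with $O(\frac nd\log\frac1\epsilon)$ ReLU neurons. These works count real parameters and do not give a sharp count of bits.

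For binary weights and binary labels, Ji and Psaltis \cite{jp} constructed two-layer threshold networks with $W$ weights that store order $W/\log W$ labels. Much more is known about a single neuron. Its capacity was computed in \cite{km} to be about $0.83$ labels per weight, whereas the algorithms of \cite{kr,lsz} are proved to reach a much smaller constant, about $0.1$ in \cite{lsz}. For the symmetric version of that problem, stable algorithms provably fail far below capacity when the constraints are tight \cite{gkpx}. The use of multilayer perceptrons as lossy codes was analyzed by the replica method in \cite{mo}, without an efficient encoder.

Our starting point is the work of Akhtiamov, Ghane and Hassibi \cite{agh}, extended to several classes in \cite{gah}. They obtain one-bit linear classifiers from the geometry of the $\ell_\infty$ ball: under strong regularization the weights saturate and become the signs of a Gaussian vector. In their analysis a rotation gathers the effect of the labels in a few directions and leaves an untouched Gaussian matrix. Both ideas have analogues here, in a problem that they do not consider. Our contributions are the following.

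$\bullet$ We train a one-bit two-layer network to error $\epsilon$ with $\frac n2\log_2\frac1\epsilon+2n$ weights in polynomial time. The first term is optimal, including its constant. We know of no earlier efficient method that approaches one bit per weight in such a network.

$\bullet$ The weights are exactly $\pm1$, the activation is the ordinary ReLU, and the output layer carries no information about the data.

$\bullet$ Taking signs in one step loses a constant factor. We replace it by a gradual saturation, and prove that the output weights $2^{-ad/n}$, $a=1,2,\dots$, or a staircase approximation of them, make the loss per neuron vanish.

Several further ingredients are borrowed. Building a solution from orthogonal increments is the method of incremental message passing \cite{mon,ams}, applied to perceptrons in \cite{as} and to projection pursuit in \cite{mzhou}. Our path through the cube is stochastic localization \cite{eldan}. Geometrically decaying coefficients appear in the sparse regression codes of \cite{vst}, whose encoder searches each section of a codebook exhaustively; here a section would be a neuron, with $2^d$ candidates. Matching two curves by an area identity is a standard design principle in coding theory \cite{bn}, and the identity itself is from \cite{gsv}. Lemma \ref{lem:rot} is a form of the Gaussian conditioning technique \cite{bolt,bm,lu}.

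\section{PRELIMINARIES}

\subsection{One-bit networks}\label{sec:model}

\begin{definition}
A one-bit network of width $k$ is a function
\[
\varphi(x)=o_0+\sum_{a=1}^k o_a\relu\big(\langle w_a,x\rangle/\sqrt d\big),\qquad w_a\in\{\pm1\}^d,\quad o_a\in\R .
\]
It has $kd$ one-bit weights. Its error on the data $(x_i,y_i)_{i\le n}$ is
$\mathcal E(\varphi)=\sum_i(\varphi(x_i)-y_i)^2/\sum_iy_i^2$.
\end{definition}

The inputs are the rows of a matrix $X\in\R^{n\times d}$ with i.i.d.\ $\mathcal N(0,1)$ entries. The labels are arbitrary numbers, chosen independently of $X$, that satisfy
\begin{equation}\label{eq:labels}
\sum_iy_i^2=n,\qquad \sum_iy_i^4=O(n).
\end{equation}
We condition on them. All asymptotic statements refer to the regime
\begin{equation}\label{eq:regime}
\alpha:=\frac nd\to\infty,\qquad \alpha=o(\sqrt d).
\end{equation}
The benchmark is what exhaustive search could achieve.

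\begin{lemma}\label{lem:count}
Let $k\le(R+o(1))\alpha$ and fix $\epsilon<4^{-R}$. Let $y$ be uniform on the sphere of radius $\sqrt n$. With probability tending to one, every one-bit network of width $k$ has $\mathcal E(\varphi)>\epsilon$, even if its output layer depends on the data.
\end{lemma}

\subsection{Adaptive rotations of a Gaussian matrix}\label{sec:rot}

Our algorithm accesses $X$ through a sequence of queries, each of which may depend on earlier answers and on independent randomness. Write $l\prec s$ if query $l$ is made before query $s$. A \emph{right query} $s$ is a vector in $\R^d$. Gram--Schmidt against the earlier right queries turns it into a unit vector $e_s$. A \emph{left query} $l$ is a vector in $\R^n$, turned into a unit vector $f_l$ in the same way. (In case of linear dependence, take any unit vector orthogonal to the earlier ones.) The answers are
\[
\xi_s=Xe_s+\sum_{l\prec s}\big(\zeta_{sl}-\langle f_l,Xe_s\rangle\big)f_l,\qquad
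G_l=X^Tf_l+\sum_{s\prec l}\big(\zeta_{ls}-\langle f_l,Xe_s\rangle\big)e_s ,
\]
where the $\zeta$'s are fresh standard normal variables. In words, the components that are already known are replaced by new noise.

\begin{lemma}\label{lem:rot}
Given everything that precedes it, each answer is a standard Gaussian vector. Moreover,
\begin{equation}\label{eq:rot}
Xe_s=\xi_s+\sum_{l\prec s}\big(\langle G_l,e_s\rangle-\zeta_{sl}\big)f_l .
\end{equation}
\end{lemma}

\subsection{Gradual saturation in the $\ell_\infty$ ball}

Throughout, $Z$ is a standard normal variable and $\Delta$ denotes a backward difference. Let
\[
q(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma Z).
\]
Given $0=\gamma_0<\gamma_1<\cdots$, define a scalar chain by $Y_0=0$ and
\begin{equation}\label{eq:chain}
Y_j=Y_{j-1}+\Delta\gamma_j\,\theta_j+\sqrt{\Delta\gamma_j}\,Z_j,\qquad M_j=\tanh Y_j .
\end{equation}
Here, given the past, $\theta_j$ is a random sign with mean $M_{j-1}$ and $Z_j$ is an independent standard normal variable.

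\begin{lemma}\label{lem:chain}
$(M_j)$ is a martingale in $[-1,1]$, with
\[
\E M_j^2=q(\gamma_j),\qquad \E[\Delta M_j\,Z_j]=\sqrt{\Delta\gamma_j}\,\big(1-q(\gamma_j)\big).
\]
\end{lemma}

The activation enters through two functions on $[0,1]$, and the entropy of a sign through one constant:
\[
K(q)=\frac2\pi\arcsin q,\qquad h(q)=\int_q^1K(u)\,du,\qquad \kappa=\frac1{2\ln2}.
\]

\begin{lemma}[Matching]\label{lem:match}
(a) The map $\gamma\mapsto\gamma/K(q(\gamma))$ extends to a $C^1$ bijection from $[0,\infty)$ onto $[\pi/2,\infty)$ with positive derivative.

Let $\gamma(\lambda)$ be its inverse, with $\gamma(\lambda)=0$ for $\lambda\le\pi/2$. Put $H(\lambda)=h(q(\gamma(\lambda)))$ and $I(\lambda)=\kappa\int_0^\lambda H$. Then:

(b) $I(\infty)=1$.

(c) $I(\lambda)-\kappa\lambda H(\lambda)\le I(\lambda)^2$ for all $\lambda\ge\pi/2$.
\end{lemma}

\subsection{Approach and intuition behind it}

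This subsection is heuristic and is not used in the proofs.

The maximizer of a linear function $\langle Y,w\rangle$ over the $\ell_\infty$ ball is $\sign(Y)$, which is the mechanism of \cite{agh}. For standard Gaussian $Y$ it gains $\sqrt{2/\pi}$ per coordinate, while an ideal codebook with $2^d$ words of the same length gains $\sqrt{2\ln2}$. Stored information scales as the square of the gain, so this step uses only $1/(\pi\ln2)\approx46\%$ of each bit. We work in the same ball but use $\tanh(Y)$, the maximizer after an entropy term is added, and we feed $Y$ in small increments. The number $q$ measures how far a neuron has saturated.

$\bullet$ The linear part of a ReLU network spans only $d\ll n$ dimensions and is cheap to cancel, so in effect the activation is $|z|$. A neuron with output weight $c$ and saturation $q$ has output variance $c^2h(q)$ that is still undecided. Let $D$ be the total over all neurons.

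$\bullet$ As weights are decided, they add noise to the output, and the undecided weights must cancel it. The cumulative demand that this places on a neuron is a signal-to-noise ratio $\gamma=\lambda K(q)$, where $\lambda=\alpha c^2/D$. Meeting the demand saturates the neuron to $q=q(\gamma)$.

$\bullet$ By Lemma \ref{lem:match}(a), the solution of these two equations moves continuously as $D$ decreases. No neuron ever has to jump, and jumps are what wastes information.

$\bullet$ If the output weight halves every $\alpha$ neurons, the values $\ln c^2$ have density $\kappa\alpha$. The undecided variances then add up to $\kappa D\int_0^\infty H$, which equals $D$ by Lemma \ref{lem:match}(b). So the picture is consistent at every scale, and each $\alpha$ neurons, that is, each $n$ weights, halve the residual on all $n$ labels.

Part (c) of the lemma takes care of the start, where there are no larger neurons to support the first ones.

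\section{MAIN RESULTS}

\subsection{Precise results}

We count arithmetic operations on reals. Drawing a random number and evaluating $\tanh$, $\exp$ or the normal distribution function each cost one operation.

\begin{theorem}[Master theorem]\label{thm:main}
Fix $R>0$ and assume \eqref{eq:labels} and \eqref{eq:regime}. The algorithm of Section \ref{sec:alg}, with a number of rounds that depends only on $R$, returns a one-bit network $\varphi$ of width $k=(R+o(1))n/d$ such that
\[
\mathbb P\big(\mathcal E(\varphi)\le12\cdot4^{-R}\big)\to1 .
\]
It uses $O_R(ndk)$ operations. The output layer $o_0,\dots,o_k$ depends only on $n$, $d$ and $R$.
\end{theorem}

Together with Lemma \ref{lem:count}, this determines the number of weights needed, with or without a bound on the running time, up to an additive $2n$.

\begin{theorem}[One bit per weight]\label{thm:bits}
Fix $b>\eta>0$, assume \eqref{eq:regime}, and let $y$ be uniform on the sphere of radius $\sqrt n$. With probability tending to one:

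1. A one-bit network with at most $(b+2)n$ weights and $\mathcal E(\varphi)\le4^{-b}$ is found in $O_b(n^2)$ operations.

2. No one-bit network with at most $(b-\eta)n$ weights has $\mathcal E(\varphi)\le4^{-b}$.
\end{theorem}

\subsection{Consequences and scope}

\begin{remark}\label{rem:class}
Suppose that the inputs are assigned to $M$ classes independently of $X$, with $M$ even and fixed. For fixed $\epsilon>0$, rounding the output of a network with $n(\log_2M+\frac12\log_2\frac1\epsilon+2)$ one-bit weights recovers all but an $\epsilon$ fraction of the classes. The leading term is the number of bits in the labels.
\end{remark}

\begin{remark}
The efficiency $b/(b+2)$ tends to one with the precision. We do not claim that the additive constant is sharp. In particular, the theorems do not determine the efficient capacity for binary labels fitted without any error.
\end{remark}

\section{A TRAINING SCHEME}\label{sec:alg}

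\subsection{Parameters}

Fix a large integer $T$ and set $\delta=R/(\kappa T)$ and $\tau_t=e^{t\delta}$, so that $\tau_T=4^R$. For $j\in\mathbb Z$ let
\[
\lambda_j=\tfrac\pi2e^{j\delta},\qquad \gamma_j=\gamma(\lambda_j),\qquad q_j=q(\gamma_j),\qquad K_j=K(q_j),\qquad h_j=h(q_j).
\]
Then $\gamma_j=\lambda_jK_j$ for all $j$, and $\gamma_j=q_j=K_j=0$ for $j\le0$.

There are $T$ groups $g=0,\dots,T-1$ of $m=\lceil\kappa\delta\alpha\rceil$ neurons each. A neuron $a$ in group $g$ has scale
\[
c_a=\sqrt{\kappa\delta s_g/m},\qquad\text{where } s_g=\tfrac\pi2e^{-g\delta}.
\]
It is \emph{active} in the rounds $t>g$, and in round $t$ it is at stage $j=t-g$. Note that $s_g\tau_t=\lambda_j$. Define, for $t\le T$,
\begin{equation}\label{eq:det}
D_t=\frac{I(\lambda_t)}{\tau_t},\qquad
v_t=\kappa\delta\sum_{g=0}^{t-1}s_g(h_{t-g-1}-h_{t-g}),\qquad
F_t=1+\sum_{t'=1}^t\frac{v_{t'}}{D_{t'}^2},
\end{equation}
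and, for $g<t<T$ and $j=t-g$,
\begin{equation}\label{eq:u}
u_{g,t}^2=F_{t-1}\Delta K_j+K_{j-1}\Delta F_t,\qquad
\vartheta_{g,t}=e^{-\delta}u_{g,t}\sqrt{s_g/\Delta\gamma_j}.
\end{equation}
All of $D_t,v_t,F_t,u_{g,t},\vartheta_{g,t}$ depend only on $R$ and $T$. The next lemma says that no neuron is asked for more than it can supply.

\begin{lemma}\label{lem:budget}
$F_t\le e^{2\delta}\tau_t$ and $0<\vartheta_{g,t}\le1$.
\end{lemma}

\subsection{The rounds}

Neuron $a$ keeps a field $Y_{a,t}\in\R^d$, relaxed weights $M_{a,t}=\tanh Y_{a,t}$, and a vector $B_{a,t}\in\R^n$. All three are zero until it becomes active. There is also a shared vector $b_t\in\R^n$, with $b_0=y$. Functions and products of vectors act entrywise. For $t=1,\dots,T+1$ do the following.

\medskip\noindent\textbf{1. Move the weights.} If $t\le T$, each active neuron applies step $j$ of \eqref{eq:chain} to each coordinate, with the Gaussian vector
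\[
Z_{a,t}=\vartheta_{g,t-1}G_{a,t-1}+\sqrt{1-\vartheta_{g,t-1}^2}\,G'_{a,t}.
\]
Here $G'_{a,t}$ is a fresh standard Gaussian vector, and $Z_{a,t}=G'_{a,t}$ in the first active round. Put $\nu_{a,t}^2=\Delta q_j$. If $t=T+1$, draw $w_a=M_{a,T+1}\in\{\pm1\}^d$ with independent coordinates and mean $M_{a,T}$, and put $\nu_{a,t}^2=1-q_{T-g}$.

\medskip\noindent\textbf{2. Forward pass.} Each active neuron submits $V_{a,t}=M_{a,t}-M_{a,t-1}$ as a right query, receives $\xi_{a,t}$, and sets $B_{a,t}=B_{a,t-1}+\nu_{a,t}\xi_{a,t}$.

\medskip\noindent\textbf{3. Backward pass} (only for $t<T$). With expectations over $Z$ alone, compute
\begin{gather*}
p_{a,t}=\E_Z\sign\big(B_{a,t}+\sqrt{1-q_{t-g}}\,Z\big),\qquad
r_{a,t}=\E_Z\big|B_{a,t}+\sqrt{1-q_{t-g}}\,Z\big|,\\
N_t=\sum_ac_a\,\Delta r_{a,t},\qquad b_t=b_{t-1}-N_t/D_t .
\end{gather*}
Each active neuron submits
\[
U_{a,t}=b_{t-1}\,\Delta p_{a,t}+p_{a,t-1}\,\Delta b_t
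\]
as a left query and receives $G_{a,t}$.

\subsection{The network}\label{sec:net}

The function that we want is
\begin{equation}\label{eq:abs}
\varphi_0(x)=\frac1{D_0}\sum_ac_a\Big(\frac{|\langle w_a,x\rangle|}{\sqrt d}-\sqrt{\frac2\pi}\Big).
\end{equation}
Since $|z|=2\relu(z)-z$, it is a one-bit network minus the linear function $\langle \mu_0,x\rangle/(D_0\sqrt d)$, where $\mu_0=\sum_ac_aw_a$. We expand $\mu_0$ in sign vectors. Let $c_*=\sum_ac_a$ and $P=\lceil\log_2\alpha\rceil$, and for $\ell=1,\dots,P$ put
\[
w'_\ell=\sign(\mu_{\ell-1})\in\{\pm1\}^d,\qquad \mu_\ell=\mu_{\ell-1}-2^{-\ell}c_*w'_\ell .
\]
The network $\varphi$ is $\varphi_0$ with $\mu_0$ replaced by $\sum_\ell2^{-\ell}c_*w'_\ell$. Each $w'_\ell$ costs two neurons, because $z=\relu(z)-\relu(-z)$. The width is $k=Tm+2P=(R+o(1))\alpha$.

\section{CONCLUSION}

We showed that wide two-layer ReLU networks with $\pm1$ weights can be trained in polynomial time to within two weights per label of the counting bound. The method relaxes the weights to the $\ell_\infty$ ball and saturates all neurons along the same path, with delays set by a geometric output layer. We leave open the sharp additive constant, the case of binary labels fitted exactly, non-Gaussian inputs, and sample sizes beyond $d^{3/2}$.

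\appendix

\section{USEFUL TECHNICAL RESULTS}

\noindent{\bf Two Gaussian formulas.} {\it Let $B=\sqrt q\,Z_1+\sqrt{1-q}\,Z_2$ with $Z_1,Z_2$ independent standard normal. Then}
\begin{equation}\label{eq:gauss}
\E\big[\E(\sign B\mid Z_1)^2\big]=K(q),\qquad \E\operatorname{Var}(|B|\mid Z_1)=h(q).
\end{equation}
\begin{proof}
Let $B'$ be $B$ with $Z_2$ resampled, so that $B$ and $B'$ have correlation $q$. The first quantity is $\E\sign B\sign B'$, which is $K(q)$ by Sheppard's formula. The second is $1-\E|B||B'|$. It vanishes at $q=1$, and by Gaussian integration by parts its derivative in $q$ is $-\E\sign B\sign B'$.
\end{proof}

\noindent{\bf A Gram--Schmidt bound.} {\it Let $\hat e_1,\dots,\hat e_J$ have Gram matrix $\mathrm{Id}+\Gamma$ with $\|\Gamma\|_F\le\frac12$, and let $e_1,\dots,e_J$ be their Gram--Schmidt orthonormalization. Then}
\begin{equation}\label{eq:gs}
\sum_s\|e_s-\hat e_s\|^2\le16\|\Gamma\|_F^2 .
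\end{equation}
\begin{proof}
Let $\Gamma_s$ be column $s$ of $\Gamma$, and let $\pi_s$ be the projection of $\hat e_s$ on the span of its predecessors. Their Gram matrix has eigenvalues at least $\frac12$, so $\|\pi_s\|^2\le2\|\Gamma_s\|^2$. Hence $\|e_s-\hat e_s\|\le2\|\pi_s\|+|\|\hat e_s\|-1|\le4\|\Gamma_s\|$.
\end{proof}

\noindent{\bf The area identity} \cite{gsv}. {\it The mutual information, in nats, between a variable $\theta$ of finite variance and $\sqrt\gamma\,\theta+Z$ has derivative in $\gamma$ equal to half the minimum mean squared error.} For a uniform sign that error is $1-q(\gamma)$, and the information increases from $0$ to $\ln2$. Therefore
\begin{equation}\label{eq:area}
\int_0^\infty(1-q(\gamma))\,d\gamma=2\ln2 .
\end{equation}

We also use the standard fact that a standard Gaussian $n_1\times n_2$ matrix has operator norm $O_P(\sqrt{n_1}+\sqrt{n_2})$.

\section{PROOFS OF THE LEMMAS}

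\subsection{Proof of Lemma \ref{lem:count}}
Fix $X$ and the hidden weights. The possible output vectors lie in a subspace of dimension $k+1$. The squared distance from $y/\sqrt n$ to that subspace has the Beta law with parameters $a_1=(n-k-1)/2$ and $a_2=(k+1)/2\ge1$. It is at most $\epsilon$ with probability at most $\epsilon^{a_1}/(a_1\mathrm B(a_1,a_2))$. This equals $\epsilon^{n/2}e^{o(n)}$, because $k=o(n)$. A union bound over the $2^{kd}$ choices of weights gives $(4^R\epsilon)^{n/2}e^{o(n)}\to0$. \qed

\subsection{Proof of Lemma \ref{lem:rot}}
Let $\Pi_e$ and $\Pi_f$ project on the orthogonal complements of the right and left queries made so far. Let the past consist of all $Xe_s$, all $X^Tf_l$ and all auxiliary randomness used so far. We claim that, given the past, $\Pi_fX\Pi_e$ is a standard Gaussian matrix between the ranges of the two projections. This holds at the start.

A new right query $e$ is determined by the past and lies in the range of $\Pi_e$. So $\Pi_fXe$ is standard Gaussian in the range of $\Pi_f$, and it is independent of $\Pi_fX(\Pi_e-ee^T)$. The remaining components of $Xe$ already belong to the past. This preserves the claim. Adding the fresh components $\zeta_{sl}f_l$ to $\Pi_fXe$ gives a standard Gaussian vector in $\R^n$. Left queries are symmetric.

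If $l\prec s$, then $e_s$ is orthogonal to all right queries made before $l$. Hence $\langle G_l,e_s\rangle=\langle f_l,Xe_s\rangle$, and \eqref{eq:rot} is the definition of $\xi_s$ rearranged. \qed

\subsection{Proof of Lemma \ref{lem:chain}}
Let $\theta$ be a uniform sign, $W$ an independent Brownian motion, and $Y(\gamma)=\gamma\theta+W(\gamma)$. By Bayes' rule, the conditional mean of $\theta$ given the path up to time $\gamma$ is $\tanh Y(\gamma)$. So $(Y(\gamma_j))_j$ is a Markov chain with the transitions \eqref{eq:chain}, and its $\tanh$ is a martingale with second moments $q(\gamma_j)$. The transitions depend on the past only through $Y_{j-1}$. The martingale property therefore also holds given all the earlier randomness in \eqref{eq:chain}. Finally, $\E M_{j-1}Z_j=0$, and integration by parts gives $\E M_jZ_j=\sqrt{\Delta\gamma_j}\,\E(1-M_j^2)$. \qed

\subsection{Proof of Lemma \ref{lem:match}}
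A Gaussian change of measure and symmetry give
\[
1-q(\gamma)=\E\sech^2(\gamma+\sqrt\gamma Z)=e^{-\gamma/2}\,\E\sech(\sqrt\gamma Z).
\]
The function $\sech$ is the characteristic function of a variable $\Xi$ with density $\frac12\sech(\pi t/2)$, for which $\E\Xi^2=1$ and $\E\Xi^4=5$. Consequently
\begin{equation}\label{eq:laplace}
1-q(\gamma)=\E e^{-\gamma L},\qquad L=\frac{1+\Xi^2}2\ge\frac12,\qquad \E L=1,\quad\E L^2=2 .
\end{equation}
From $\cosh t\le e^{t^2/2}$ we also get
\begin{equation}\label{eq:lower}
1-q(\gamma)\ge e^{-\gamma/2}(1+\gamma)^{-1/2}.
\end{equation}

(a) By \eqref{eq:laplace}, $q$ is smooth and strictly increasing on $[0,\infty)$, and $q(\gamma)=\gamma-\gamma^2+O(\gamma^3)$. So $\gamma/K(q(\gamma))$ is smooth and equals $\frac\pi2(1+\gamma+O(\gamma^2))$ near zero. It tends to infinity because $K\le1$. For $\gamma>0$ its derivative is positive exactly when $\gamma q'<\sqrt{1-q^2}\arcsin q$. Apply Jensen's inequality to the concave function $-s\ln s$, and then use $-\ln s\le(1-s)/\sqrt s$ on $(0,1]$:
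\[
\gamma q'=\E\big[\gamma Le^{-\gamma L}\big]\le-(1-q)\ln(1-q)\le q\sqrt{1-q}<\sqrt{1-q^2}\,\arcsin q .
\]

(b) Write $\gamma=\gamma(\lambda)$ and $q=q(\gamma)$. Along the curve we have $-\lambda\,dH=\lambda K(q)\,dq=\gamma\,dq$. Integrate by parts twice. The terms at infinity vanish because $1-q\le e^{-\gamma/2}$, and we obtain
\begin{equation}\label{eq:tail}
J(\lambda):=\int_\lambda^\infty H=-\lambda H(\lambda)+\gamma(1-q)+\int_\gamma^\infty(1-q(\gamma'))\,d\gamma' .
\end{equation}
At $\lambda=0$ this is $2\ln2=1/\kappa$ by \eqref{eq:area}.

(c) Since $1-I=\kappa J$, the claim is $IJ\le\lambda H$. As $K$ is increasing, $h(q)\ge(1-q)K(q)$, and so
\[
\lambda H\ge\gamma(1-q).
\]
By \eqref{eq:tail} and $L\ge\frac12$, it follows that $J\le\E[e^{-\gamma L}/L]\le2(1-q)$. If $\gamma\ge2$, then $IJ\le J\le\lambda H$.

In general $IJ=I(1-I)/\kappa\le\frac12\ln2<0.35$, so for $\gamma\le2$ it is enough to show $\lambda H\ge0.35$. If $1\le\gamma\le2$, then \eqref{eq:lower} gives $\lambda H\ge\gamma e^{-\gamma/2}(1+\gamma)^{-1/2}$. This function is log-concave and exceeds $0.42$ at both endpoints. If $\gamma\le1$, then \eqref{eq:lower} gives $q<0.6$, and
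\[
\lambda H\ge\frac\pi2h(0.6)=\frac\pi2-0.6\arcsin0.6-0.8>0.38 . \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:budget}}
Use $s_g=\lambda_{t-g}/\tau_t$, and note that $\lambda_j\le e^\delta\lambda$ for $\lambda\in[\lambda_{j-1},\lambda_j]$. Then
\[
v_t=\frac{\kappa\delta}{\tau_t}\sum_{j=1}^t\lambda_j(h_{j-1}-h_j)
\le\frac{\kappa\delta e^\delta}{\tau_t}\int_0^{\lambda_t}\lambda\,(-dH)
=\frac{\delta e^\delta}{\tau_t}\big(I(\lambda_t)-\kappa\lambda_tH(\lambda_t)\big).
\]
By Lemma \ref{lem:match}(c), this is at most $\delta e^\delta\tau_tD_t^2$. Hence $\Delta F_t\le\delta e^{2\delta}\tau_{t-1}\le e^{2\delta}\Delta\tau_t$. Since $F_0=\tau_0=1$, we get $F_t\le e^{2\delta}\tau_t$. Therefore
\[
u_{g,t}^2\le e^{2\delta}\big(\tau_t\Delta K_j+K_{j-1}\Delta\tau_t\big)
=e^{2\delta}\big(\tau_tK_j-\tau_{t-1}K_{j-1}\big)=e^{2\delta}\Delta\gamma_j/s_g ,
\]
which says that $\vartheta_{g,t}\le1$. It is positive because $\Delta K_j>0$ for $j\ge1$. \qed

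\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{thm:main}}

In Steps 1--3, $T$ is fixed and the implied constants may depend on $R$, $T$ and the constant in \eqref{eq:labels}. There are $O(\alpha)$ queries, and
\[
c_a=O(\alpha^{-1/2}),\qquad \sum_ac_a^2=O(1),\qquad \sum_ac_a=O(\sqrt\alpha).
\]
Put $B_a=B_{a,T+1}$. Define $r_{a,T}$ by the formula of the backward pass, let $r_{a,T+1}=|B_a|$, and define $N_T$ and $N_{T+1}$ accordingly. Then
\begin{equation}\label{eq:noise}
\sum_ac_a\big(|B_a|-\sqrt{2/\pi}\big)=\sum_{t=1}^{T+1}N_t .
\end{equation}

\medskip\noindent\textbf{Step 1: the law of the internal variables.}
By Lemma \ref{lem:rot}, all $\xi_{a,t}$ and $G_{a,t}$ are independent standard Gaussian vectors. They are also independent of the $G'_{a,t}$ and of the uniform variables used to draw signs. This holds exactly, for every $n$ and $d$.

The vectors $M$ and $V$ are entrywise functions of the $G$'s and of the auxiliary randomness. So their $d$ coordinates are i.i.d., and different neurons are independent. By Lemma \ref{lem:chain}, in each coordinate the $V_{a,t}$ are bounded martingale differences with variances $\nu_{a,t}^2>0$. In particular they are orthogonal. Among the left answers that precede $V_{a,t+1}$, only $G_{a,t}$ can be correlated with it. For $g<t<T$ and $j=t-g$, in each coordinate,
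\begin{equation}\label{eq:corr}
\E[V_{a,t+1}G_{a,t}]=\vartheta_{g,t}\sqrt{\Delta\gamma_{j+1}}\,(1-q_{j+1})=u_{g,t}\sqrt{s_g}\,\omega_j,
\qquad
\omega_j:=e^{-\delta}(1-q_{j+1})\sqrt{\frac{\Delta\gamma_{j+1}}{\Delta\gamma_j}} .
\end{equation}

The vectors $B,p,r,N,b,U$ are entrywise functions of $y$ and the $\xi$'s, so their $n$ rows are independent. Write $\bar\E$ for the expectation of a uniformly chosen row, and $\|\cdot\|_{L^p}$ for the corresponding norms. In each row, the $B_a$ are independent standard normal variables. The sequences $p_{a,t}$ and $r_{a,t}$ are the conditional expectations of $\sign B_a$ and $|B_a|$ given the first $t$ rounds. Hence $b_t$ is a martingale, and by \eqref{eq:gauss} and \eqref{eq:det},
\[
\bar\E p_{a,t}^2=K_{t-g},\qquad \bar\E N_t^2=v_t,\qquad \bar\E b_t^2=F_t .
\]
Each $N_t$ is a sum of independent centered terms and has $\|N_t\|_{L^4}=O(1)$. Since $|p_{a,t}|\le1$, \eqref{eq:labels} gives $\|b_t\|_{L^4}=O(1)$ and $\|U_{a,t}\|_{L^4}=O(1)$.

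The $U_{a,t}$ are orthogonal under $\bar\E$. For different $t$ this holds because they are martingale differences. For $a\ne a'$, change the sign of all the $\xi_{a,\cdot}$. This preserves the law, all the $r$'s, all the $b$'s and $U_{a',\cdot}$, while it changes the sign of $U_{a,\cdot}$.

Removing the contribution of neuron $a$ changes $b_t$ by $O(\alpha^{-1/2})$ in $L^2$ and makes it independent of $p_{a,\cdot}$. As $\bar\E[p_{a,t-1}\Delta p_{a,t}]=0$, we conclude that
\begin{equation}\label{eq:unorm}
\tilde u_{g,t}^2:=\bar\E U_{a,t}^2=F_{t-1}\Delta K_j+K_{j-1}\Delta F_t+o(1)=u_{g,t}^2+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: the true preactivations.}
We claim that
\begin{equation}\label{eq:pre}
\frac{Xw_a}{\sqrt d}=B_a+\frac{A_a}{\sqrt\alpha}+\mathrm{err}_a,\qquad
A_a:=\sqrt{s_g}\sum_{t=g+1}^{T-1}\omega_{t-g}U_{a,t},\qquad
\frac1n\sum_a\|\mathrm{err}_a\|^2=o_P(1).
\end{equation}
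For a right query $s=(a,t)$ let $\hat e_s=V_s/(\nu_s\sqrt d)$. For a left query $l=(a,t)$ let $\hat f_l=U_l/(\tilde u_{g,t}\sqrt n)$. By Step 1, the Gram matrices of these two families have mean $\mathrm{Id}$, and their entries have variances $O(1/d)$ and $O(1/n)$ respectively. Since $\alpha^2=o(d)$, \eqref{eq:gs} gives
\[
\sum_s\|e_s-\hat e_s\|^2=O_P(\alpha^2/d),\qquad \sum_l\|f_l-\hat f_l\|^2=O_P(\alpha^2/n).
\]
For $l\prec s$ put $\beta_{ls}=\E\langle G_l,\hat e_s\rangle$. It is $O(\sqrt d)$, and it vanishes unless $l=(a,t)$ and $s=(a,t+1)$. By \eqref{eq:rot},
\begin{align*}
X\hat e_s-\xi_s-\sum_{l\prec s}\beta_{ls}\hat f_l
={}&X(\hat e_s-e_s)+\sum_{l\prec s}\langle G_l,e_s-\hat e_s\rangle f_l\\
&+\sum_{l\prec s}\big(\langle G_l,\hat e_s\rangle-\beta_{ls}-\zeta_{sl}\big)f_l
+\sum_{l\prec s}\beta_{ls}(f_l-\hat f_l).
\end{align*}
We bound the squared norms of the four terms, summed over $s$.

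$\bullet$ The first gives $O_P(n\alpha^2/d)$, since $\|X\|_{\rm op}^2=O_P(n)$.

$\bullet$ The second gives $O_P(\alpha^2)$, since the $f_l$ are orthonormal and the matrix with columns $G_l$ has squared operator norm $O_P(d)$.

$\bullet$ The third gives $O_P(\alpha^2)$, since it has $O(\alpha^2)$ coefficients in total, each centered with variance $O(1)$.

$\bullet$ The fourth gives $O_P(d\alpha^2/n)$, since each $l$ is paired with one $s$ and each $s$ with at most one $l$.

All four are $o_P(n)$ by \eqref{eq:regime}. Now multiply by $\nu_s$ and sum over the at most $T+1$ rounds of neuron $a$. We have $\sum_t\nu_{a,t}\hat e_{a,t}=w_a/\sqrt d$ and $\sum_t\nu_{a,t}\xi_{a,t}=B_a$. For $l=(a,t)$ and $s=(a,t+1)$, \eqref{eq:corr} gives
\[
\nu_s\beta_{ls}\hat f_l=\frac{u_{g,t}}{\tilde u_{g,t}}\sqrt{\frac{s_g}\alpha}\;\omega_{t-g}U_{a,t}.
\]
By \eqref{eq:unorm}, replacing $u_{g,t}/\tilde u_{g,t}$ by one makes an error whose squared norm, summed over the $O(\alpha)$ neurons, is $o_P(n)$. This proves \eqref{eq:pre}.

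\medskip\noindent\textbf{Step 3: linearizing the output.}
Let $S=(D_0\varphi_0(x_i))_{i\le n}$, and write $S\approx S'$ if $\|S-S'\|^2=o_P(n)$. The absolute value is $1$-Lipschitz and $\sum c_a^2=O(1)$. So \eqref{eq:abs}, \eqref{eq:pre} and the Cauchy--Schwarz inequality give
\[
S\approx\sum_ac_a\big(|B_a+A_a/\sqrt\alpha|-\sqrt{2/\pi}\big).
\]
For real $B$ and $z$ we have $\big||B+z|-|B|-z\sign B\big|\le2|z|\mathbf 1\{|B|\le|z|\}$. In our case $\|A_a\|_{L^4}=O(1)$. The event $|B_a|\le|A_a|/\sqrt\alpha$ implies $|B_a|\le\alpha^{-1/4}$ or $|A_a|\ge\alpha^{1/4}$, so its probability tends to zero uniformly in $a$. By H\"older's inequality each remainder has $L^2$ norm $o(\alpha^{-1/2})$. Since $\sum c_a=O(\sqrt\alpha)$, \eqref{eq:noise} and Markov's inequality give
\[
S\approx\sum_{t=1}^{T+1}N_t+\sum_a\frac{c_a}{\sqrt\alpha}\sign(B_a)A_a .
\]
Within a row, the neurons of one group are i.i.d. As $m\to\infty$, the following averages of bounded variables converge in $L^4$:
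\[
\frac1m\sum_{a\in g}\sign(B_a)\Delta p_{a,t}\to\Delta K_{t-g},\qquad
\frac1m\sum_{a\in g}\sign(B_a)p_{a,t-1}\to K_{t-g-1}.
\]
The factors $b_{t-1}$ and $\Delta b_t$ in $U_{a,t}$ do not depend on $a$ and are bounded in $L^4$. Also $mc_a\sqrt{s_g/\alpha}\to\kappa\delta s_g$. Therefore $S\approx S^\circ$, where
\begin{equation}\label{eq:Scirc}
S^\circ=\sum_{t=1}^{T+1}N_t+\kappa\delta\sum_{g=0}^{T-1}s_g\sum_{t=g+1}^{T-1}\omega_{t-g}\big(b_{t-1}\Delta K_{t-g}+K_{t-g-1}\Delta b_t\big).
\end{equation}
The rows of $S^\circ-D_0y$ are independent, with bounded average fourth moment. By Chebyshev's inequality,
\begin{equation}\label{eq:lim}
\frac1n\|S-D_0y\|^2=\bar\E(S^\circ-D_0y)^2+o_P(1).
\end{equation}
Here $S^\circ$ is a fixed linear combination of the orthogonal variables $y,N_1,\dots,N_{T+1}$. So the expectation on the right depends only on $R$ and $T$.

\medskip\noindent\textbf{Step 4: the cancellation.}
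In this step $o_T(1)$ denotes a quantity that tends to zero as $T\to\infty$ with $R$ fixed, uniformly in $g$, $t$ and $j$. Put $\Delta b_0=y$. Expanding $b_{t-1}$ in increments, \eqref{eq:Scirc} becomes
\[
S^\circ=\sum_{t=1}^{T+1}N_t+\sum_{t=0}^{T-1}C_t\,\Delta b_t,\qquad C_t=\kappa\delta\sum_{g=0}^{T-1}s_gC_{g,t},
\]
where
\[
C_{g,t}=\mathbf 1\{t>g\}\,\omega_{t-g}K_{t-g-1}+\sum_{j=\max(t-g,0)+1}^{T-1-g}\omega_j\Delta K_j .
\]
By Lemma \ref{lem:match}(a), $\gamma$ is a $C^1$ function of $\ln\lambda$ with positive derivative for $\lambda$ in the compact interval $[\frac\pi2,\frac\pi24^R]$. Hence, for $1\le j<T$, we have $\Delta\gamma_{j+1}/\Delta\gamma_j=1+o_T(1)$ and $\omega_j=1-q_j+o_T(1)$. The increments of $q_j$ and $K_j$ are also $o_T(1)$. So $C_{g,t}$ is a Riemann--Stieltjes sum, and integration by parts gives
\[
C_{g,t}=(1-q_{t-g})K_{t-g}+\int_{q_{t-g}}^{q_{T-g}}(1-q)\,dK(q)+o_T(1)
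=h_{t-g}-\bar h(q_{T-g})+o_T(1).
\]
Here $\bar h(q):=h(q)-(1-q)K(q)$ satisfies $0\le\bar h\le h$. For $g\ge T$ the difference $h_{t-g}-\bar h(q_{T-g})$ equals $h(0)-\bar h(0)=0$, so we may extend the sum to all $g\ge0$. Since $H$ is bounded and monotone and $h_{t-g}=H(s_g\tau_t)$,
\begin{equation}\label{eq:riemann}
\kappa\delta\sum_{g\ge0}s_gh_{t-g}=\kappa\int_0^{\pi/2}H(s\tau_t)\,ds+O(\delta)=D_t+O(\delta).
\end{equation}
We obtain
\[
C_t=D_t-\Lambda+o_T(1),\qquad \Lambda:=\kappa\delta\sum_{g\ge0}s_g\bar h(q_{T-g}),\qquad 0\le\Lambda\le D_T+o_T(1).
\]
The point is that $\Lambda$ does not depend on $t$, and that $D_t\Delta b_t=-N_t$ for $1\le t<T$. All the noise of these rounds cancels:
\[
S^\circ-D_0y=N_T+N_{T+1}-\Lambda b_{T-1}+\sum_{t=0}^{T-1}o_T(1)\,\Delta b_t .
\]
By orthogonality, the last sum has second moment $o_T(1)F_{T-1}$, and $F_{T-1}\le e^{2\delta}4^R$ by Lemma \ref{lem:budget}. The variable $N_T+N_{T+1}$ is orthogonal to $b_{T-1}$. By \eqref{eq:gauss} and \eqref{eq:riemann}, its second moment is
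\[
\kappa\delta\sum_{g<T}s_gh_{T-1-g}\le D_{T-1}+o_T(1).
\]
Lemma \ref{lem:match}(b) gives $D_t\le1/\tau_t$. Therefore
\[
\bar\E(S^\circ-D_0y)^2\le D_{T-1}+\Lambda^2F_{T-1}+o_T(1)\le2\cdot4^{-R}+o_T(1).
\]
Finally, $D_0=\kappa\frac\pi2h(0)=(\pi-2)/(4\ln2)>0.411$, so $2/D_0^2<11.85$. Choose $T=T(R)$ large enough. Then \eqref{eq:lim} yields
\[
\mathcal E(\varphi_0)\le11.9\cdot4^{-R}+o_P(1).
\]

\medskip\noindent\textbf{Step 5: the ReLU network and the running time.}
In Section \ref{sec:net} we have $\|\mu_0\|_\infty\le c_*$, and by induction $\|\mu_\ell\|_\infty\le2^{-\ell}c_*$. So $\|\mu_P\|_\infty=O(\alpha^{-1/2})$, and
\[
\frac1n\sum_i\big(\varphi(x_i)-\varphi_0(x_i)\big)^2=\frac{\|X\mu_P\|^2}{D_0^2\,nd}=O_P(1/\alpha).
\]
Thus $\mathcal E(\varphi)\le12\cdot4^{-R}$ with probability tending to one. The output layer is determined by $D_0$ and the $c_a$, which do not depend on the data. There are $O_R(k)$ queries. Each costs $O(nd)$ for a product with $X$ or $X^T$, and $O_R(nk)$ for the projections. Since $k=o(d)$, the total is $O_R(ndk)$, which dominates all other steps. \qed

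\subsection{Proof of Theorem \ref{thm:bits}}
Labels that are uniform on the sphere satisfy $\sum_iy_i^4\le4n$ with probability tending to one. Apply Theorem \ref{thm:main} with $R=b+\frac12\log_212<b+1.8$. The error is at most $4^{-b}$, the number of weights is $(R+o(1))n\le(b+2)n$, and $ndk=O_b(n^2)$. The second statement is Lemma \ref{lem:count} with $R=b-\eta$ and $\epsilon=4^{-b}$. \qed

\section{DERIVATION BEHIND REMARK \ref{rem:class}}
Encode the classes as $\pm\frac12,\pm\frac32,\dots,\pm\frac{M-1}2$. After rescaling, these labels satisfy \eqref{eq:labels}, and the scale can be absorbed in the output layer. Their mean square is at most $M^2/4$. Rounding fails only where the residual is at least $\frac12$ in absolute value. By Theorem \ref{thm:main}, with probability tending to one this happens on at most a fraction $12M^24^{-R}$ of the inputs. Take $R=\log_2M+\frac12\log_2(12/\epsilon)$.

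\end{document}
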